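# Conditional Influence Functions for Scalar Diffusions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of La Vecchia and Trojani (2010) on the existence and uniqueness of the conditional influence function. It concerns discretely observed stationary scalar diffusions that satisfy two boundary conditions on the drift and the volatility. The original argument takes from the literature the convergence of a resolvent series, which is the substance of the result. We prove this convergence directly, from l'Hôpital's rule, integration by parts and Itô's formula. Reversibility, spectral theory and the domain of the generator are not used. The proof also covers i.i.d. time steps independent of the process. An example shows that ergodicity alone does not give existence.

**MSC:** 60J60, 60G10, 62G35, 62M05

**Keywords:** Cramér distance, Diffusion processes, Hardy inequality, Influence function, Poisson equation.

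## 1 Introduction

This paper gives an elementary proof of the result on which infinitesimal robustness for discretely observed diffusions is based. In a time series, the influence function of an estimator is determined only up to a term $g(x_{i-1})-g(x_i)$. Künsch (1984) removes this ambiguity for linear autoregressions by requiring a zero conditional mean. La Vecchia and Trojani (2010, Proposition 4) show that the same normalization is possible, and unique, for a class of stationary scalar diffusions. We prove their proposition in full. Their optimality result for bounded-influence estimators is a separate matter and is not treated here.

The problem amounts to inverting $I-T_\Delta$ on centered square integrable functions, where $T_\Delta$ is the transition operator. La Vecchia and Trojani (2010) use the series $\sum_n T_\Delta^n$, and refer to Genon-Catalot, Jeantheau and Larédo (2000) and Bibby, Jacobsen and Sørensen (2004) to justify it. Convergence of this series requires a spectral gap, so a self-contained proof has to establish one.

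The gap itself is known. The boundary conditions used here go back to Hansen and Scheinkman (1995) and Genon-Catalot et al. (2000). Chen, Hansen and Carrasco (2010) give a mixing criterion in terms of the ratio that defines our constant $K$. General criteria rest on the weighted Hardy inequalities of Kac and Krein (1958) and Muckenhoupt (1972). A complete derivation along these lines is in Loukianova, Loukianov and Song (2009, Sections 2 and 3). It passes from Hardy to Poincaré inequalities, identifies the Dirichlet form of the process through the boundary behavior of its resolvent, and concludes by spectral theory. The identification is needed because the Poincaré inequality is applied to functions evolved by the semigroup, whose derivatives and boundary values are not explicit.

We avoid this step by applying Hardy's inequality to distribution functions, and only at time zero. The squared Cramér distance to equilibrium, measured in natural scale, is initially at most a constant times the $\chi^2$-divergence. It then decreases at a rate equal to the $\chi^2$-divergence. Since the distance stays nonnegative, the divergence must become small. Every function that we differentiate in the state variable is explicit, and no boundary term appears.

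The ingredients are classical. The proof of Hardy's inequality by parts is the usual one. Deducing stability from a bounded quadratic Lyapunov functional is the method of Datko (1970). Our functional is a weighted $H^{-1}$ norm, whose use for diffusion equations goes back at least to Brézis (1971). Auricchio and Toscani (2025) use the Cramér distance for Fokker–Planck equations with linear drift. Our contribution is to combine these ideas into a proof that needs no analysis of the generator. We have not found this argument in the literature.

Section 2 states the assumptions and the result. Section 3 explains why a condition beyond ergodicity is needed, and Section 4 concludes. The Appendix contains the proofs, and the proof of the main result is entirely in Appendix A.1.

## 2 Conditional Influence Functions for Diffusions

We fix the parameter at its true value and omit it from the notation. The process solves
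$$dX(t)=\alpha(X(t))\,dt+\sigma(X(t))\,dW(t) \tag{2.1}$$
on an interval $(l,r)$, with $-\infty\le l<r\le\infty$. The observations are $X_i:=X(i\Delta)$, for a time step $\Delta>0$.

### 2.1 Setting

Given $x^\#\in(l,r)$ and a constant $c>0$, the scale density, the scale function and the speed density are
$$s(x):=c\exp\Big(-\int_{x^\#}^x\frac{2\alpha(y)}{\sigma^2(y)}\,dy\Big),\qquad S(x):=\int_{x^\#}^x s(y)\,dy,\qquad m:=\frac1{\sigma^2s}.$$

**Assumption 1** *(I.) On $(l,r)$, the function $\alpha$ is continuous, and $\sigma$ is positive and continuously differentiable. (II.) $S$ is unbounded at both endpoints and $m$ is integrable. We choose $c$ so that $\mu(dx):=m(x)\,dx$ is a probability measure. (III.) $X(0)$ has distribution $\mu$. (IV.) $\sigma m\to0$ at both endpoints. (V.) With $\rho:=\sigma'-2\alpha/\sigma$, the function $1/\rho$ has a finite limit at each endpoint.*

This is Assumption 1 of La Vecchia and Trojani (2010), without their growth conditions and with one derivative less on each coefficient. As in Genon-Catalot et al. (2000), smoothness refers to the state variable and $s$ is the usual scale density.

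We take as given the standard construction of the model. Under (I.)–(III.), the solution of (2.1) is a stationary Markov process with marginal distribution $\mu$, and its paths are continuous and stay in $(l,r)$; see Karatzas and Shreve (1991, Section 5.5).

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L_2(\mu)$, and set
$$H:=\Big\{h\in L_2(\mu):\int h\,d\mu=0\Big\},\qquad T_th(x):=E[h(X(t))\mid X(0)=x].$$

### 2.2 Existence and Uniqueness

Parts (I.) and (II.) of the next statement give Proposition 4 of La Vecchia and Trojani (2010). Part (III.) is the estimate from which they follow.

**Proposition 2** *Suppose that Assumption 1 holds.*

*(I.) Let $f:(l,r)^2\to\mathbb R^p$ be such that $f(X_1,X_0)$ is square integrable and has mean zero. Then there is a $\mu$-square integrable function $g:(l,r)\to\mathbb R^p$ with*
$$E[f(X_i,X_{i-1})+g(X_{i-1})-g(X_i)\mid X_{i-1}]=0. \tag{2.2}$$

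*(II.) Any two $\mu$-integrable solutions of (2.2) differ $\mu$-almost everywhere by a constant.*

*(III.) The constant $K:=\sup_{(l,r)}|S|/(\sigma s)$ is finite, and*
$$\|T_th\|\le\frac{2K}{\sqrt t}\,\|h\|\qquad\text{for all } h\in H,\ t>0. \tag{2.3}$$

When $f$ is a centered square integrable influence function, $f(x_i,x_{i-1})+g(x_{i-1})-g(x_i)$ is its conditional version. The constant left free in (II.) cancels from this expression.

La Vecchia and Trojani (2010) also consider random sampling as in Aït-Sahalia and Mykland (2004). This case follows from the same estimate.

**Corollary 3** *Suppose that Assumption 1 holds. Let $\Delta_0,\Delta_1,\dots$ be positive, finite and i.i.d., and independent of the diffusion. Set $t_0:=0$, $t_i:=\Delta_1+\dots+\Delta_i$ and $Y_i:=(\Delta_i,X(t_i))$. Then parts (I.) and (II.) of Proposition 2 hold with $Y_i$ in place of $X_i$ and the distribution of $Y_0$ in place of $\mu$.*

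## 3 The Role of the Boundary Conditions

Let $D$ be the set of continuous functions in $H$ with compact support in $(l,r)$. For $h,k\in D$, define
$$F_h(x):=\int_l^x h\,d\mu,\qquad Q(h,k):=\int_l^r F_hF_k\,s\,dx. \tag{3.1}$$
Since $h$ has mean zero, $F_h$ also has compact support. If $(1+h)\mu$ is a probability measure, then $Q(h,h)$ is its squared Cramér distance from $\mu$ in natural scale, and $\|h\|^2$ is its $\chi^2$-divergence from $\mu$.

Conditions (IV.) and (V.) serve only to bound the first of these quantities by the second. This bound is also necessary, in agreement with the classical Hardy criteria for a spectral gap.

**Proposition 4** *Suppose that conditions (I.)–(III.) of Assumption 1 hold, and fix $\Delta>0$. Equation (2.2) has a square integrable solution for every centered square integrable $f$ if and only if, for some $C<\infty$,*
$$Q(h,h)\le C\|h\|^2\qquad\text{for all } h\in D. \tag{3.2}$$

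**Remark 5** La Vecchia and Trojani (2010) remark that their proposition extends to every stationary ergodic Markov chain. This is not so for the existence statement. On $\mathbb R$, take $\sigma=1$ and $\alpha(x)=-2x/(1+x^2)$, so that $s=1/m=c(1+x^2)^2$. Conditions (I.)–(IV.) hold. The drift is bounded, so the transition probabilities are equivalent to Lebesgue measure and the sampled chain is ergodic. Let $\chi\ne0$ be smooth and supported in $[1,2]$, and set $F_n(x):=\chi(x/n)$ and $h_n:=sF_n'\in D$. Then
$$Q(h_n,h_n)=\int F_n^2\,s\,dx\asymp n^5,\qquad \|h_n\|^2=\int (F_n')^2\,s\,dx\asymp n^3.$$
Hence (3.2) fails, and for some centered square integrable $f$ equation (2.2) has no square integrable solution.

## 4 Conclusions

Under Assumption 1, existence and uniqueness of the conditional influence function follow from one inequality and one identity for the Cramér distance. The inequality is Hardy's, and the identity comes from Itô's formula for a function that is constant near the endpoints. The resulting bound (2.3) is explicit, although it does not give the sharp mixing rate. Both steps use the scale function, so the proof as given is restricted to scalar diffusions.

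## APPENDIX A: Proofs

### Appendix A.1. Proof of Proposition 2

*Preliminaries.* By the Markov property, Jensen's inequality and stationarity, $(T_t)$ is a semigroup of contractions on $L_1(\mu)$ and on $L_2(\mu)$ that preserves constants and means. Hence $T_t$ and its $L_2(\mu)$-adjoint $T_t^*$ map $H$ into itself. The set $D$ is dense in $H$: approximate by a continuous function with compact support, and correct the mean by a multiple of a fixed bump function.

For $h\in H$, write $h_t:=T_t^*h$. The norm $\|h_t\|$ is nonincreasing in $t$, and
$$\|h_t-h\|^2\le2\|h\|^2-2\langle h,T_th\rangle=E\big[(h(X(t))-h(X(0)))^2\big]. \tag{A.1}$$
For $h\in D$, the right side tends to zero as $t\downarrow0$, by continuity of the paths. By density and the semigroup property, $t\mapsto h_t$ is therefore continuous in $H$ for every $h\in H$.

*(III.) Step 1: $Q$ is bounded.* We have $(\sigma s)'=\rho s$ and $S'=s$. By condition (IV.), $\sigma s=1/(\sigma m)\to\infty$ at both endpoints. By l'Hôpital's rule and condition (V.), the continuous function $S/(\sigma s)$ has the same finite limits there as $1/\rho$. Thus $K<\infty$, and the definition of $K$ gives $|S|\sqrt m\le K\sqrt s$.

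For $h\in D$, integration by parts and the Cauchy–Schwarz inequality yield
$$Q(h,h)=-2\int_l^r S\,F_h\,h\,m\,dx\le2K\int_l^r|F_h|\sqrt s\;|h|\sqrt m\,dx\le2K\,Q(h,h)^{1/2}\|h\|.$$
Therefore
$$0\le Q(h,h)\le4K^2\|h\|^2. \tag{A.2}$$
So $Q$ extends to a continuous symmetric bilinear form on $H$, for which (A.2) still holds.

*(III.) Step 2: $Q$ decreases along $h_t$.* Fix $k\in D$ and set $u(x):=\int_x^rF_k\,s\,dy$. This function is of class $C^2$ and constant near each endpoint. From $u'=-F_ks$ and $s'=-2\alpha s/\sigma^2$, we get
$$\alpha u'+\tfrac12\sigma^2u''=-\tfrac12k.$$
Since $\sigma u'$ is bounded, the stochastic integral in Itô's formula for $u(X(t))$ is a martingale. Hence, for $0\le a<b$,
$$T_bu-T_au=-\frac12\int_a^bT_tk\,dt. \tag{A.3}$$
Moreover,
$$\langle h,u\rangle=Q(h,k)\qquad\text{for all } h\in H. \tag{A.4}$$
For $h\in D$ this is the integration by parts $\int F_h'u\,dx=-\int F_hu'\,dx$, and the general case follows by continuity.

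Take the inner product of (A.3) with $h\in H$, and apply (A.4) to $h_b-h_a$:
$$Q(h_b-h_a,k)=-\frac12\int_a^b\langle h_t,k\rangle\,dt.$$
Both sides are continuous in $k$, so this holds for every $k\in H$. For $k=h_a+h_b$, the left side is $Q(h_b,h_b)-Q(h_a,h_a)$. Dividing by $b-a$ and using the continuity of $t\mapsto h_t$, we obtain
$$\frac d{dt}\,Q(h_t,h_t)=-\|h_t\|^2.$$
Together with (A.2), this gives
$$t\,\|h_t\|^2\le\int_0^t\|h_a\|^2\,da=Q(h,h)-Q(h_t,h_t)\le4K^2\|h\|^2.$$
The operators $T_t$ and $T_t^*$ have the same norm on $H$, so (2.3) follows.

*(I.) Existence of $g$.* Working component by component, we may assume $p=1$. Put $T:=T_\Delta$ and $\varphi(x):=E[f(X_1,X_0)\mid X_0=x]$. Then $\varphi\in H$, and (2.2) reads
$$g-Tg=-\varphi.$$
Choose an integer $N\ge16K^2/\Delta$. By (2.3), $T^N$ has norm at most $1/2$ on $H$, so $\sum_{n\ge0}\|T^n\varphi\|\le2N\|\varphi\|$. The function $g:=-\sum_{n\ge0}T^n\varphi$ thus belongs to $H$ and solves the equation.

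*(II.) Uniqueness of $g$.* Let $d$ be the difference of two integrable solutions, with its mean subtracted. Then $d=T^nd$ for all $n$. For every $h\in H$,
$$\|d\|_{L_1(\mu)}\le\|d-h\|_{L_1(\mu)}+\|T^nh\|.$$
The last term tends to zero as $n\to\infty$. Since $h$ can be chosen arbitrarily close to $d$ in $L_1(\mu)$, we get $d=0$. □

### Appendix A.2. Proof of Corollary 3

The sequence $(Y_i)$ is a stationary Markov chain, whose marginal distribution $\pi$ is the product of the distribution of $\Delta_0$ and $\mu$. Let $R$ be its transition operator, and let $\varphi\in L_2(\pi)$ be centered. The function $\psi:=R\varphi$ depends only on the state coordinate, belongs to $H$, and satisfies $\|\psi\|\le\|\varphi\|_{L_2(\pi)}$. Conditioning on the time steps gives $R^{n+1}\varphi=E[T_{t_n}\psi]$, where the expectation is over $t_n$. By (2.3),
$$\|R^{n+1}\varphi\|_{L_2(\pi)}\le E\big[\min(1,2Kt_n^{-1/2})\big]\,\|\varphi\|_{L_2(\pi)}.$$
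The expectation tends to zero, because $t_n\to\infty$ almost surely. So some power of $R$ has norm at most $1/2$ on centered functions, and the last two parts of Appendix A.1 apply with $R$ in place of $T$. □

### Appendix A.3. Proof of Proposition 4

Conditions (IV.) and (V.) enter Appendix A.1 only through (A.2). Hence (3.2) is sufficient, with $C$ in place of $4K^2$.

Conversely, suppose that (2.2) is always solvable. Taking $f(x_1,x_0)=\varphi(x_0)$ with $\varphi\in H$ shows that $I-T_\Delta$ maps $H$ onto $H$. It is also injective. Indeed, if $T_\Delta h=h$, then (A.1) gives $T_\Delta^*h=h$, so $h$ is orthogonal to the range of $I-T_\Delta$ and must vanish. By the bounded inverse theorem, $(I-T_\Delta)^{-1}$ has a finite norm $M$ on $H$.

For $k\in D$, let $u$ be as in Step 2 and let $\bar u$ be its mean. Identity (A.3), and identity (A.4) for $h\in D$, do not depend on Step 1. The first, with $a=0$ and $b=\Delta$, gives $\|u-\bar u\|\le M\Delta\|k\|/2$. The second then gives
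$$Q(k,k)=\langle k,u-\bar u\rangle\le\tfrac12M\Delta\,\|k\|^2.\qquad\square$$
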